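\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A posteriori error bounds for hit-and-run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the hit-and-run algorithm for the integration of a bounded function with respect to a non-normalized log-concave density on $\R^d$. The known error bounds contain parameters of the density and of the initial distribution which must be supplied in advance. We prove an error bound which contains only the output of the Markov chain: the median step length and the sample covariance of the states and their log-densities. It holds with universal constants for every log-concave density, every starting point and every number of steps. We obtain a stopping rule which guarantees a prescribed error on the class of all log-concave densities. The main tool is the Markov chain observed in an ellipsoidal window, which is chosen by a variational principle.
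\end{abstract}

\section{Introduction and results}\label{sec:intro}

A basic task in Bayesian statistics and in statistical physics is the evaluation of
\begin{equation}\label{eq:sol}
 A(f,\rho)=\frac{\int_{\R^d}f(x)\rho(x)\,dx}{\int_{\R^d}\rho(x)\,dx}.
\end{equation}
Throughout, $d\ge2$, the function $f$ is measurable with $|f|\le1$, and $\rho$ is log-concave with a finite, positive integral. After a change on a null set, $K=\{\rho>0\}$ is open. We write $\pi$ for the probability measure with density proportional to $\rho$, and $\Sigma$ for its covariance matrix. The largest eigenvalue of $\Sigma$ is $\lambda$.

Rudolf \cite{Ru} proved, on the basis of \cite{LVfast}, that (\ref{eq:sol}) is tractable on a class $\mathcal V_{r,R,\kappa}$ of such densities. In this class every level set of measure at least $1/8$ contains a ball of radius $r$, one has $\tr\Sigma\le4R^2$, and an initial distribution $\nu\le\kappa\pi$ is available. Up to logarithmic factors, $(dR/r)^2\eps^{-2}\log^5\kappa$ steps of hit-and-run give the error $\eps$.

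To run this method one has to know $r$, $R$ and $\kappa$. These numbers are defined by integrals of the same kind as (\ref{eq:sol}), and $\kappa$ even involves the normalizing constant. In practice one therefore watches the output and stops when it seems to have settled. For general densities no such procedure is reliable. We show that for log-concave densities there is a simple one which is.

\medskip
\emph{Error criterion and statistics of a run.}
Let $X_0,X_1,\dots$ be the hit-and-run chain, see Section~\ref{sec:har}, with an arbitrary initial distribution $\nu$ on $K$. A point mass is allowed. Put
\[
 S_{n,n_0}(f,\rho)=\frac1n\sum_{k=1}^nf(X_{n_0+k}).
\]
The error of an estimate $S$ is $e(S)=(\E|S-A(f,\rho)|^2)^{1/2}$. As in \cite{Ru}, we assume that $\rho$ can be sampled on a line, and the cost is the number of steps.

For a run $X_0,\dots,X_n$ let $\hat\ell$ be the median step length, that is, the largest number such that $|X_k-X_{k-1}|\ge\hat\ell$ for at least $n/2$ indices $k$. Let $\hat\Gamma$ be the sample covariance matrix, with divisor $n+1$, of the vectors
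\[
 \big(\sqrt d\,X_k/\hat\ell,\;-\log\rho(X_k)\big)\in\R^{d+1},\qquad k=0,\dots,n.
\]
With the operator norm $\norm\cdot$ and the Frobenius norm $\norm\cdot_F$ we define
\begin{equation}\label{eq:stat}
 \hat\tau=d+\norm{\hat\Gamma},\qquad \hat h=d+\norm{\hat\Gamma}_F.
\end{equation}
Neither number depends on the normalization of $\rho$ or on the unit of length. The number $\hat\tau$ expresses the rule of thumb that a random walk needs $(\text{width}/\text{step size})^2$ steps per independent sample, see \cite[Section~29.4]{Mac}. Here, however, the width is that of the visited points, and not that of $\pi$.

\medskip
\emph{A posteriori error bounds.}
The letters $c$ and $C$ denote positive universal constants whose values may change. We prove in Corollary~\ref{cor:ci} that for $n\ge2$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:res1}
 |S_{n,n}(f,\rho)-A(f,\rho)|\le C\log^2(n/\alpha)\sqrt{\frac{\hat\tau}{n}}+C\log(n/\alpha)\,\frac{\hat h}{n}.
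\end{equation}
The right-hand side is computed from the burn-in $X_0,\dots,X_n$. Log-concavity is the only assumption.

This leads to a stopping rule with a universal constant $C_1$. For $n=2,4,8,\dots$ compute $\hat\tau$ and $\hat h$ from the run $X_n,\dots,X_{2n}$. At the first $n$ with
\begin{equation}\label{eq:rule}
 n\ge C_1\big(\hat h\log^3n+\hat\tau\,\eps^{-2}\big)
\end{equation}
make $2n$ further steps and return $S_\eps(f,\rho)=S_{n,3n}(f,\rho)$. Theorem~\ref{thm:rule} states that
\[
 e(S_\eps(f,\rho))\le\eps\qquad\text{for all $f$, all log-concave $\rho$ and all $\nu$.}
\]
The cost adapts to the density, see Theorem~\ref{thm:cost}. If $\rho$ happens to belong to $\mathcal V_{r,R,\kappa}$, then with probability at least $0.9$ it is
\begin{equation}\label{eq:res2}
 \mathcal O\Big(\frac{d^2\lambda}{r^2}\,\big(\eps^{-2}+\log^3\kappa\big)+\frac{d^2R^2}{r^2}\log^6\frac{dR}{r\eps}\Big),
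\end{equation}
although the algorithm is told none of these parameters. Since $\lambda\le4R^2$, this is at most the bound of \cite{Ru}, up to logarithms.

\medskip
The paper is organized as follows. Section~\ref{sec:mc} contains a deviation bound for stationary Markov chains. In Section~\ref{sec:dens} we construct the window. Any run with a small sample covariance spends most of its time in the underlying ellipsoid, and the restriction of the target to the window has good isoperimetry, however small its mass may be. In Section~\ref{sec:har} we deduce that hit-and-run, observed only in the window, forgets its starting point. Log-concavity then leaves two possibilities: the window carries a fixed part of the total mass, or the run does not look stationary. The main results follow in Section~\ref{sec:main}.

\medskip
Let us relate this to earlier work. Convergence diagnostics such as that of Gelman and Rubin \cite{GR} are in general use, but they can fail to detect non-convergence \cite{CC}. For general Markov chains there are impossibility and hardness results \cite{AGT,BBM}. Fixed-width stopping rules are valid as $\eps\to0$ for a fixed chain \cite{JHCN}. On a finite state space, confidence intervals for the mixing time can be computed from one path \cite{Hsu}, but the path has to visit every state. Coupling bounds \cite{BJV} contain an expected meeting time which must itself be estimated. Stein discrepancies \cite{GM} need derivatives of the density and control smooth integrands. The a priori theory has improved considerably since \cite{LVcorner,LVfast}. See \cite{CE,KV26,Zh} for hit-and-run on convex bodies, and \cite{KV25}, where the rate $d^2\lambda/r^2$ in (\ref{eq:res2}) appears for another sampler. These bounds contain parameters of the target. We are not aware of an earlier non-asymptotic error bound for hit-and-run which is computed from the output and valid for all log-concave densities.

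Two limitations should be noted. We have not computed the universal constants, and the values given by the proofs are far too large for practical use. Also, we do not know whether the second term in (\ref{eq:res1}) can be omitted.

\section{Markov chains and a deviation bound}\label{sec:mc}

Let $H$ be a transition kernel which is reversible with respect to $\pi$. We write $\pi(g)=\int g\,d\pi$. A subscript of $\Pr$ or $\E$ indicates the initial state or distribution. Let $\tau_H$ be the smallest number in $[1,\infty]$ such that
\begin{equation}\label{eq:tau}
 \Var_\pi(H^mg)\le17\exp\big(-(m/\tau_H)^{1/3}\big)\qquad\text{for all $m\ge0$ and $|g|\le1$.}
\end{equation}
The Cauchy--Schwarz inequality and summation of the covariances give, for $\nu\le\kappa\pi$,
\begin{equation}\label{eq:basic}
 \norm{\nu H^m-\pi}_{\rm tv}\le\sqrt{17\kappa}\;e^{-\frac12(m/\tau_H)^{1/3}},
 \qquad
 \E_\pi|S_{n,0}(f,\rho)-A(f,\rho)|^2\le\frac{C\tau_H}n.
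\end{equation}

We use two known inequalities. The first concerns a stationary chain whose operator has norm at most $1-\Lambda$ on the mean zero functions in $L_2$. The fraction of $n$ consecutive states in a given set exceeds the measure of the set by $t$ with probability at most $e^{-\Lambda nt^2}$, see \cite{Mia}. The second states that symmetric $k\times k$ martingale differences $\xi_i$ with $\norm{\xi_i}\le1$ satisfy
\begin{equation}\label{eq:freedman}
 \Pr\Big(\big\Vert\textstyle\sum_i\xi_i\big\Vert\ge t,\ \big\Vert\sum_i\E(\xi_i^2\mid\text{past})\big\Vert\le v\Big)\le2k\,e^{-t^2/(2v+2t/3)},
\end{equation}
see \cite{Tr}.

\begin{lemma}\label{lem:dev}
Let $n\ge2$, $L\ge\log n$ and $\delta=\tau_HL^4/n$. Let $g$ take values in the positive semidefinite $k\times k$ matrices, where $k\le n$ and $\norm g\le1$. Then the stationary chain satisfies, with probability at least $1-e^{-L}$,
\[
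 \Big\Vert\frac1n\sum_{i=1}^ng(X_i)-\pi(g)\Big\Vert\le C\big(\sqrt{\norm{\pi(g)}\,\delta}+\delta\big).
\]
\end{lemma}

\begin{proof}
Extend the chain to negative times and let $b=\lceil C\tau_HL^3\rceil$. We may assume $b\le n$, since otherwise the claim is trivial. Apply (\ref{eq:tau}) to the entries of $g$. By Chebyshev's inequality, $\norm{H^bg(X_{i-b})-\pi(g)}\le1/n$ for $i=1,\dots,n$, except with probability $17n^5e^{-(b/\tau_H)^{1/3}}\le e^{-L}/2$.

On each residue class modulo $b$, the matrices $\xi_i=g(X_i)-H^bg(X_{i-b})$ are martingale differences with $\E(\xi_i^2\mid\text{past})\preceq H^bg(X_{i-b})$. A class has at most $2n/b$ elements. Use (\ref{eq:freedman}) for each class with $v=2n(\norm{\pi(g)}+1/n)/b$ and $t=C(\sqrt{vL}+L)$. The total exceptional probability is at most $e^{-L}/2$. The resulting bound is $(bt+1)/n$, which has the stated form.
\end{proof}

\section{Log-concave densities and windows}\label{sec:dens}

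We need the following facts about a log-concave probability measure $\sigma$ with a density.
\begin{enumerate}[(a)]
\item\label{f:kls} If $\Cov\sigma\preceq I$, then $\int e^{c|\phi-\sigma(\phi)|}\,d\sigma\le2$ for every $1$-Lipschitz function $\phi$. This follows from the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem~1.1]{BKL} together with \cite{GrMi}. The earlier bound of \cite{Kl} would suffice at the price of factors $\log d$.
\item\label{f:dil} Let $B$ be convex and centrally symmetric, and let $tB$ be its dilate about the center. Then $1-\sigma(tB)\le(1-\sigma(B))^{(t+1)/2}$ for $t\ge1$, see \cite{Gu,LS}.
\item\label{f:one} In dimension one, let $X\sim\sigma$ have density $\phi$. Then $\sup\phi\le(\Var X)^{-1/2}$ and $\Pr(\phi(X)\le e^{-s}\sup\phi)\le e^{-s}$ for $s\ge0$, see \cite[Section~5]{LVgeom}.
\item\label{f:var} In dimension $d$, the logarithm of the density has variance at most $d$, see \cite{FMW}.
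\item\label{f:ot} Let $\nu_0\le a_0\sigma$ and $\nu_1\le a_1\sigma$ be probability measures, and let $(U_0,U_1)$ be their optimal coupling for the squared Euclidean distance. Then the law of $U_\theta=(1-\theta)U_0+\theta U_1$ is at most $a_0^{1-\theta}a_1^\theta\sigma$ for $\theta\in[0,1]$, see \cite{Mc} and \cite[Chapter~19]{Vi}.
\end{enumerate}

In the proofs we normalize $\rho$ to have integral one and put $V=-\log\rho$. On the open convex set
\[
 \Omega=\{(x,t)\in K\times\R\mid V(x)<t\}
\]
consider the log-concave probability measure $\mu(dx\,dt)=e^{-t}\,dx\,dt$. It is the law of $(X,V(X)+\xi)$, where $X\sim\pi$ and $\xi$ is an independent standard exponential variable. Functions on $K$ are also regarded as functions on $\Omega$.

Let $W=(Z,Z_0)$ be standard Gaussian in $\R^d\times\R$. The \emph{local step size} at $p\in\Omega$ is
\[
 w(p)=\max\{s\in(0,1]\mid\Pr(p+sW\in\Omega)\ge0.99\}.
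\]
This is a Gaussian variant of the step-size function of Lov\'asz and Vempala \cite{LVcorner}. It is non-decreasing in the last coordinate.

\begin{lemma}\label{lem:w}
The function $w$ is concave. If $p\pm2v\in\Omega$, in particular if $|v|\le w(p)$, then $w(p)/2\le w(p+v)\le2w(p)$. Moreover,
\begin{equation}\label{eq:F}
 \mu(w\ge\theta\eta)\ge\mu(w\ge\eta)^\theta,\qquad\theta,\eta\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $(p,s)$ be a convex combination of $(p_0,s_0)$ and $(p_1,s_1)$. Then the set $(\Omega-p)/s$ is a convex combination of the sets $(\Omega-p_i)/s_i$. Since the Gaussian measure is log-concave, $w$ is concave. The closed ball of radius $2w(p)$ around $p$ lies in $\Omega$, because otherwise a separating hyperplane would give $0.99\le\Pr(Z_0\le2)$. The two inequalities follow from concavity and $w\ge0$. Finally, $\{w\ge\theta\eta\}$ contains $\theta\{w\ge\eta\}+(1-\theta)\Omega$, which gives (\ref{eq:F}).
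\end{proof}

Now fix $p_0\in\R^{d+1}$, $h\ge1$, $b\ge1$ and $\beta,\eta\in(0,1]$, and put $a=16b/\beta$. For a positive semidefinite matrix $Q$ with $\norm Q_F\le1$ define
\begin{equation}\label{eq:window}
 \Phi(p)=\frac{\langle p-p_0,Q(p-p_0)\rangle}h+\frac{|p-p_0|^2}{h^2},\qquad
 \omega=\Big(1-\frac\Phi{a^2}\Big)_+\ind_{\{w\ge\eta/2\}}.
\end{equation}
We choose $Q$ such that $\mu(\omega^2)$ is minimal, which is possible by compactness, and call $\omega$ the \emph{window}. It depends on $\rho$ and is used only in the analysis.

\begin{lemma}\label{lem:window}
Assume $\mu(\omega)>0$ and let $\sigma=\omega\mu/\mu(\omega)$. Then $\sigma$ is log-concave and has the following properties.
\begin{enumerate}[\rm(i)]
\item There is a positive definite matrix $M\succeq\Cov\sigma$ such that $|M^{1/2}(p-q)|\le2a^2h$ for all $p,q$ in the support of $\sigma$.
\item If $G\subset\{w\ge\eta,\ \Phi\le b^2\}$ and $\sigma(G)\ge\beta/2$, then $\mu(G)\ge(3\beta/16)^2$.
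\end{enumerate}
\end{lemma}

\begin{proof}
Both factors of $\omega$ are log-concave, hence so is $\sigma$.

(i) Let $M=\int(p-p_0)(p-p_0)^T\,\sigma(dp)$. The gradient of $\mu(\omega^2)$ with respect to $Q$ is a negative multiple of $M$. Thus $\tr(Q'M)\le\tr(QM)$ for every admissible $Q'$. Taking $Q'=M/\norm M_F$ shows that $Q=M/\norm M_F$. On the support of $\sigma$ we have $\langle p-p_0,Q(p-p_0)\rangle\le a^2h$, and integration gives $\norm M_F\le a^2h$. Therefore $\langle p-p_0,M(p-p_0)\rangle\le a^4h^2$ on the support.

(ii) Let $\mu'=\mu(\,\cdot\mid w\ge\eta/2)$ and $B_s=\{\Phi\le s^2\}$. Since $\omega\ge3/4$ holds $\mu'$-almost everywhere on $B_{a/2}$,
\[
 \mu'(G)\ge\sigma(G)\,\mu'(\omega)\ge\frac{3\beta}8\,\mu'(B_{a/2}),
\]
and $\mu'(G)>0$. Suppose that $\mu'(B_{a/2})<1/2$, and choose $s$ with $\mu'(B_s)=2\mu'(B_{a/2})$. Under $\mu'(\,\cdot\mid B_s)$, the set $B_b$ has measure at least $3\beta/16$ and $B_{a/2}$ has measure $1/2$. Then (\ref{f:dil}) gives $1/2\le(1-3\beta/16)^{4/\beta}\le e^{-3/4}$, which is false. Hence $\mu'(G)\ge3\beta/16$. By (\ref{eq:F}),
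\[
 \mu(G)\ge\frac{3\beta}{16}\,\mu(w\ge\eta/2)\ge\frac{3\beta}{16}\,\mu(G)^{1/2}.\qedhere
\]
\end{proof}

The next lemma is an isoperimetric inequality for a discrete gradient. That concentration implies isoperimetry under convexity is a principle of E.~Milman \cite{Mi}. Part (i) is related to the log-Sobolev inequality for log-concave measures with bounded support in \cite{LeeV}.

\begin{lemma}\label{lem:iso}
Let $\sigma$ be a log-concave probability measure on $\Omega$ with a density, and let $\eta\in(0,1]$ and $v\in(0,1/2]$. Let $g\ge0$ be bounded, and let $D\ge0$ satisfy
\begin{equation}\label{eq:grad}
 |g(p)-g(q)|\le D(p)+D(q)\qquad\text{whenever }|p-q|\le w(p)/8.
\end{equation}
\begin{enumerate}[\rm(i)]
\item Assume $\sigma(w\ge\eta)=1$ and $\sigma(g>0)\le v$. Assume that $|M^{1/2}(p-q)|\le h$ on the support of $\sigma$, for some $M\succeq\Cov\sigma$ and $h\ge1$. Then
\[
 \min\{1,h^{-1}\log(1/v)\}\;\sigma(g^2)\le C\eta^{-2}\sigma(D^2).
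\]
\item Assume $\sigma(w\ge\eta)\ge7/8$, $\sigma(g>0)\le1/2$ and $\Cov\sigma\preceq\tau I$ with $\tau\ge1$. Then
\[
 \sigma(g^2)\le C\eta^{-2}\tau\log^2(1/v)\,\sigma(D^2)+2v\sup g^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii) put $M=\tau I$. Fix $s>0$ with $u=\sigma(g>s)>0$, and let
\[
 A_1=\{g-D>s\},\qquad A_2=\{g+D<s\},\qquad A_3=\{|g-s|\le D\}.
\]
We claim that $\sigma(A_3)\ge\phi(u)\,u$, where
\[
 \phi(u)=c\eta\min\big\{1,\sqrt{\log(1/u)/h}\big\}\ \text{ in (i)},\qquad
 \phi(u)=\frac{c\eta}{\sqrt\tau\,\log(1/u)}\ \text{ in (ii)}.
\]
Here $c$ is so small that $\phi\le1/2$. We may therefore assume $\sigma(A_3)<u/2$. Then $\sigma(A_1)\ge u/2$, and $A_2'=A_2\cap\{w\ge\eta\}$ has measure at least $1/8$.

By (\ref{f:kls}) and Jensen's inequality, the means of a $1$-Lipschitz function of $M^{-1/2}p$ under $\sigma(\,\cdot\mid A_1)$ and $\sigma(\,\cdot\mid A_2')$ differ by at most $C\log(1/u)$. Kantorovich duality and Markov's inequality give a coupling of these two measures for which $|M^{-1/2}(p-q)|\le C\log(1/u)$ with probability at least $1/2$. On this event $|p-q|\le\Delta$, where
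\[
 \Delta=C\sqrt{h\log(1/u)}\ \text{ in (i)},\qquad\Delta=C\sqrt\tau\,\log(1/u)\ \text{ in (ii)}.
\]
In case (i) we used $|p-q|^2\le|M^{1/2}(p-q)|\,|M^{-1/2}(p-q)|$. Conditioning on the event gives marginals $\nu_0\le(4/u)\sigma$ on $A_1$ and $\nu_1\le16\sigma$ on $A_2'$. Their optimal coupling from (\ref{f:ot}) satisfies $\E|U_1-U_0|^2\le\Delta^2$, so $|U_1-U_0|\le2\Delta$ with probability at least $3/4$. The law of $U_\theta$ is at most $16u^{\theta-1}\sigma$.

Let $p=U_{\theta^*}$, where $\theta^*=\sup\{\theta\mid U_\theta\in A_1\}$. By (\ref{eq:grad}) and the continuity of $w$, the distance from $p$ to $A_2$ is at least $w(p)/8$. Hence $p$ is followed on the segment by an open piece of length $w(p)/8$ which lies in $A_3$. On this piece $w\le2w(p)$. Consequently,
\[
 \frac34\cdot\frac1{16}\le2\Delta\int_0^1\E\,\frac{\ind_{A_3}(U_\theta)}{w(U_\theta)}\,d\theta.
\]
In case (i) the integral is at most $16\sigma(A_3)/(\eta u\log(1/u))$. In case (ii) concavity gives $w(U_\theta)\ge\theta\eta$, so the integral is at most
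\[
 \int_{A_3}\frac1{w(p)}\int_0^{w(p)/\eta}\frac{16}u\,d\theta\,\sigma(dp)=\frac{16\,\sigma(A_3)}{\eta u}.
\]
This proves the claim.

Now integrate against $2s\,ds$. For $0<\phi\le1$,
\[
 \int_0^\infty2s\,\ind_{\{|g-s|\le D\}}\,ds\le4gD+D^2\le\frac\phi2g^2+\frac9\phi D^2.
\]
Take $\phi=\phi(v)$. In case (i) use $\phi(u)u\ge\phi(v)u$. In case (ii) use $\phi(u)u\ge\phi(v)(u-v)$ for $s\le\sup g$.
\end{proof}

\section{Hit-and-run algorithm}\label{sec:har}

A step of hit-and-run from $x\in K$ consists of two parts:
\begin{enumerate}
\item draw a standard Gaussian vector $Z\in\R^d$;
\item move to $x+\zeta Z$, where $\zeta\in\R$ has density proportional to $\rho(x+\zeta Z)$.
\end{enumerate}
From now on $H$ denotes this transition kernel. With the unit ball $B_d$, and with $I(x,y)$ the arc length integral of $\rho$ over the line through $x$ and $y$,
\begin{equation}\label{eq:kernel}
 H(x,dy)=\frac{2\,\pi(dy)}{d\,\vol_d(B_d)\,|x-y|^{d-1}\,I(x,y)}.
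\end{equation}
Let $\Pi_z$ be the conditional expectation along the lines parallel to $z$. Then $H=\E\,\Pi_Z$ is an average of orthogonal projections in $L_2(\pi)$, so $0\preceq H\preceq I$. Its Dirichlet form is
\[
 \cE(g)=\langle g,(I-H)g\rangle=\E\,\pi\big((g-\Pi_Zg)^2\big).
\]
As for every reversible chain, $\cE((g-s)_\pm)\le\cE(g)$ for $s\in\R$.

We first construct a discrete gradient from the overlap of Gaussian steps. Related smoothing arguments appear in \cite{AP}.

\begin{lemma}\label{lem:grad}
For every bounded Borel function $g$ on $K$ there is a function $D\ge0$ on $\Omega$ which satisfies (\ref{eq:grad}) and $\mu(D^2)\le C\cE(g)$.
\end{lemma}

\begin{proof}
Call $s\in\{2^{-j}\mid j\ge1\}$ admissible for $p$ if $w(p)/16\le s\le w(p)/2$. In this case the event $F_{p,s}=\{p\pm2sW\in\Omega,\ |Z_0|\le3\}$ has probability at least $0.97$. Define
\[
 D(p)^2=16\sum_{s\text{ admissible}}\E\big[(g(p+sW)-g(p))^2;\,F_{p,s}\big].
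\]
By Markov's inequality, the set $\{y\in\Omega\mid|g(y)-g(p)|\le D(p)\}$ has measure at least $0.9$ under $N(p,s^2I)$. If $|p-q|\le w(p)/8$, then a dyadic $s\in[w(p)/8,w(p)/4]$ is admissible for both points. The total variation distance of $N(p,s^2I)$ and $N(q,s^2I)$ is at most $0.4$. Hence the sets belonging to $p$ and $q$ intersect, which proves (\ref{eq:grad}).

On $F_{p,s}$ both $p$ and $p+sW$ lie in $\Omega_s=\{s\le w\le32s\}$, by Lemma~\ref{lem:w}. The function $\Pi_Zg$ has the same value at these two points. With $e_Z=(g-\Pi_Zg)^2$ we get
\[
 (g(p+sW)-g(p))^2\le2e_Z(p)+2e_Z(p+sW).
\]
The shift by $sW$ changes the density of $\mu$ by a factor at most $e^{3/2}$. Thus the contribution of $s$ to $\mu(D^2)$ is at most $C\,\E\int_{\Omega_s}e_Z\,d\mu$. Each point lies in at most six of the sets $\Omega_s$, and the assertion follows.
\end{proof}

This gives a convergence estimate for warm starts. It has the same form as \cite[Corollary~1]{Ru}.

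\begin{proposition}\label{prop:relax}
If $\mu(w\ge\eta)\ge\eta$ for some $\eta\in(0,1/2]$, then $\tau_H\le C_\eta\norm{\Cov\mu}$, where $C_\eta$ depends only on $\eta$.
\end{proposition}

\begin{proof}
Let $\tau=\norm{\Cov\mu}$, and note that $\tau\ge\Var\xi=1$. By (\ref{eq:F}) we have $\mu(w\ge\eta')\ge7/8$ for some $\eta'>0$ depending only on $\eta$. Let $|g|\le1$ have median $s$. Lemmas~\ref{lem:iso}(ii) and~\ref{lem:grad}, applied to $(g-s)_\pm$, give
\[
 \Var_\pi g\le C_\eta\tau\log^2(1/v)\,\cE(g)+16v,\qquad v\in(0,1/2].
\]
Since $\Var_\pi g-\Var_\pi Hg\ge\cE(g)$, iteration yields
\[
 \Var_\pi(H^mg)\le16v+\exp\big(-m/(C_\eta\tau\log^2(1/v))\big).
\]
Choose $\log(1/v)=(m/(C_\eta\tau))^{1/3}$. If this gives $v>1/2$, then (\ref{eq:tau}) is trivial.
\end{proof}

The function $w$ cannot be read from the output, so we connect it with the step lengths. Call a step from $x$ to $y$ \emph{long} if
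\[
 |x-y|\ge\sqrt d\qquad\text{and}\qquad|V(x)-V(y)|\le100.
\]
Let $Y_k=(X_k,V(X_k))$ and $P_k=Y_k+(0,\xi_k)\in\Omega$, with independent standard exponential variables $\xi_k$.

\begin{lemma}\label{lem:long}
There is a universal $\eta\in(0,1/2]$ such that, for all $x\in K$,
\[
 \Pr\nolimits_x(\text{the first step is long})\ge\frac1{20}\quad\Longrightarrow\quad\Pr\nolimits_x(w(P_1)\ge\eta)\ge\eta.
\]
\end{lemma}

\begin{proof}
Write $X_1=x+\zeta Z$ and $s=1/10$. We have $\Pr(|Z|>10\sqrt d)\le1/100$. By symmetry, the event $F=\{\zeta\ge s,\ |V(X_1)-V(x)|\le100\}$ has probability at least $1/50$. Put
\[
 B=\{z\mid V(x+sz)\le V(x)+100\},\qquad\bar w(z)=w(x+sz,V(x)+101).
\]
The set $B$ is convex and contains $0$, and $\bar w$ is positive and concave on $B$. On $F$ we have $\zeta Z/s\in B$ and hence $Z\in B$. Thus $\Pr(Z\in B)\ge1/50$.

Let $Z'$ be an independent copy of $Z$. The vectors $(Z'\pm Z)/\sqrt2$ are again independent and standard Gaussian. Hence the set $U$ of all $u$ with
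\[
 \Pr\big(\text{both points }(u\pm Z)/\sqrt2\text{ lie in }B\big)\ge1/5000
\]
satisfies $\Pr(Z'\in U)\ge1/5000$. For fixed $u\in U$, the displayed event says that $Z$ lies in a symmetric convex set. So (\ref{f:dil}) gives $\Pr(u/\sqrt2+cZ\in B)\ge0.995$. With a smaller $c$ it follows that $\bar w(u/\sqrt2)\ge c$. The point $q=\E(Z'\mid Z'\in U)/\sqrt2$ therefore lies in $B$ and satisfies $\bar w(q)\ge c$. By the Cauchy--Schwarz inequality, $|q|\le50$.

Let $\theta=1/5000$. Every line parallel to $q$ meets $B\setminus(B+\theta q)$ in an interval of length at most $1/100$. Hence $F'=F\cap\{Z-\theta q\in B\}$ has probability at least $1/100$. On $F'$ the identity
\[
 \frac{\zeta}{4s}Z=\frac\theta4\,q+\frac14\,(Z-\theta q)+\frac{\zeta-s}{4\zeta}\cdot\frac\zeta sZ
\]
is a convex combination of points of $B$, the remaining weight being put on $0$. Thus $w(x+\zeta Z/4,t)\ge c\theta/4$ for all $t\ge V(x)+101$.

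Given $Z$, let $T$ be the set of those $\zeta$ for which $F'$ holds, and let $N=\int\rho(x+\zeta Z)\,d\zeta$. Then $\Pr(F'\mid Z)\le\vol_1(T)\,e^{100-V(x)}/N$. The conditional probability that $\zeta\in T/4$ and that the last coordinate of $P_1$ is at least $V(x)+101$ equals $\vol_1(T)\,e^{-101-V(x)}/(4N)$. Therefore $\Pr_x(w(P_1)\ge c\theta/4)\ge e^{-201}/400$.
\end{proof}

The following proposition is the central step. It makes no assumption on the starting point.

\begin{proposition}\label{prop:test}
There are universal constants $c_0,c,C>0$ with the following property. Let $x\in K$, $p_0\in\R^{d+1}$, $1\le m\le n$, $n\ge2$ and $d\le\tau\le h\le c_0n/\log n$. Let $E$ be the event that the first step is long, that at least $n/5$ of the steps $2,\dots,m$ are long, and that
\[
 \hat M=\frac1n\sum_{k=0}^m(Y_k-p_0)(Y_k-p_0)^T
\]
satisfies $\norm{\hat M}\le\tau$ and $\norm{\hat M}_F\le h$. Then, for every Borel set $B\subset K$,
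\[
 \Pr\nolimits_x\big(E\text{ and }(\tau_H>C\tau\text{ or }X_m\in B)\big)\le Ce^{-cn/h}+C\sqrt{n\,\pi(B)}.
\]
\end{proposition}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:long}, and put $\beta=\eta/200$ and $b=\sqrt{3/\beta}+2\log(2/\beta)$. Let $\omega$ be the window (\ref{eq:window}) for these parameters. Note that $a=16b/\beta$ is universal. Let $e$ be a unit eigenvector of $\Cov\mu$ for the largest eigenvalue, and put
\[
 \Psi(p)=\Phi(p)+\tau^{-1}\langle e,p-p_0\rangle^2,\qquad G=\{w\ge\eta,\ \Psi\le b^2\}.
\]
Given the points $P_k$, we \emph{mark} the times $k\ge1$ independently with probabilities $\omega(P_k)$.

\smallskip
\emph{1. On $E$ there are many marked visits to $G$.}
We use Azuma's inequality four times. Each use excludes an event of probability at most $e^{-cn}$.

On $E$, the conditional probabilities of a long step sum to at least $n/10$ over the steps $2,\dots,m$. So at least $n/20$ of them are at least $1/20$. By Lemma~\ref{lem:long}, we then have $w(P_k)\ge\eta$ for at least $\eta n/40=5\beta n$ times $k\in\{1,\dots,m\}$. Furthermore, $\xi_k>\log(2/\beta)$ holds for at most $\beta n$ such times. On $E$ we also have, whatever $Q$ is,
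\[
 \frac1n\sum_{k=0}^m\Psi(Y_k)\le\frac{\norm{\hat M}_F}h+\frac{\sqrt{d+1}\,\norm{\hat M}_F}{h^2}+\frac{\norm{\hat M}}\tau\le3.
\]
Thus $\Psi(Y_k)>3/\beta$ for at most $\beta n$ times. Since $\Psi(P_k)^{1/2}\le\Psi(Y_k)^{1/2}+2\xi_k$, at least $3\beta n$ of the points $P_1,\dots,P_m$ lie in $G$. As $\omega\ge3/4$ on $G$, at least $2\beta n$ of these are marked.

Let $E'$ be the event that the first step is long and that there are at least $2\beta n$ marked visits to $G$ up to time $m$. We have shown that $\Pr_x(E\setminus E')\le4e^{-cn}$. If $\mu(\omega)=0$, then $\Pr_x(E')=0$ by (\ref{eq:kernel}). So assume $\mu(\omega)>0$, and let $\sigma=\omega\mu/\mu(\omega)$.

\smallskip
\emph{2. The marked chain has a spectral gap.}
The chain $(P_k)$ has the transition operator $\bar Hg=H\,\E_\mu(g\mid x)$. This operator is self-adjoint on $L_2(\mu)$ and satisfies $0\preceq\bar H\preceq I$. The marked points $P_0^*,P_1^*,\dots$ form a Markov chain with transition operator
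\[
 Jg=\sum_{i\ge0}\bar H\big((1-\omega)\bar H\big)^i(\omega g).
\]
This formula shows that $J$ is symmetric on $L_2(\sigma)$. By Poincar\'e recurrence, $J1=1$ holds $\sigma$-almost everywhere. Such trace chains are a standard tool, see for instance \cite{PS}.

Let $g$ be bounded, $u=Jg$ and $\tilde g=\omega g+(1-\omega)u$. Then $u=\bar H\tilde g$, so $u$ is a function on $K$. From $\tilde g^2\le\omega g^2+(1-\omega)u^2$ and $I-\bar H^2\succeq\bar H(I-\bar H)\bar H$ we obtain
\begin{equation}\label{eq:energy}
 \mu(\omega)\big(\sigma(g^2)-\sigma(u^2)\big)\ge\mu(\tilde g^2)-\mu(u^2)\ge\cE(u).
\end{equation}
Let $\tilde u=(u-s)_\pm$ satisfy $\sigma(\tilde u>0)\le v\le1/2$. We combine Lemmas~\ref{lem:window}(i), \ref{lem:iso}(i) and~\ref{lem:grad} with $\sigma\le\mu/\mu(\omega)$ and (\ref{eq:energy}). The result is
\begin{equation}\label{eq:FK}
 \min\{1,h^{-1}\log(1/v)\}\;\sigma(\tilde u^2)\le\frac{C\,\cE(u)}{\mu(\omega)}\le C\big(\sigma(g^2)-\sigma(u^2)\big).
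\end{equation}
The unknown mass $\mu(\omega)$ has cancelled. Take $\sigma(g)=0$, $v=1/2$, and a median $s$ of $u$. Then (\ref{eq:FK}) shows that $J$ has norm at most $1-c/h$ on the mean zero functions.

\smallskip
\emph{3. The marked chain forgets its starting point.}
Let $t_0$ be the last coordinate of $p_0$. We may assume $|V(x)-t_0|\le\sqrt{nh}$, since otherwise $E$ is empty. For a long step from $x$ to $y$, log-concavity gives $I(x,y)\ge\sqrt d\,e^{-V(x)-100}$. Also $d^{d/2}\vol_d(B_d)\ge1$. By (\ref{eq:kernel}), the law of $P_1$, restricted to the event that the first step is long, is at most $e^{V(x)+100}\mu$. By invariance of $\mu$, the same holds for every $P_k$ with $k\ge1$.

Restrict further to the event that the first mark occurs by time $n$. Then the law of $P_0^*$ is $g_0\sigma$, where $\sigma(g_0)\le1$ and $g_0\le ne^{V(x)+100}\mu(\omega)$. The window lies in the ball of radius $ah$ around $p_0$, so $\mu(\omega)\le(2ah)^de^{ah-t_0}$. Since $d\le h$,
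\[
 \log\sigma(g_0^2)\le C\big(h\log n+\sqrt{nh}\big).
\]

On the same event $P_i^*$ has the density $g_i=J^ig_0$. We use the spectral profile argument of \cite{GMT}. The sequence $N_i=\sigma(g_i^2)$ is non-increasing. Suppose that $N=N_{i+1}\ge8$, and put $\tilde u=(g_{i+1}-N/4)_+$. Then $\sigma(\tilde u>0)\le4/N$ and $\sigma(\tilde u^2)\ge N/2$. By (\ref{eq:FK}),
\[
 \log N_i-\log N_{i+1}\ge c\min\{1,h^{-1}\log N_{i+1}\}.
\]
Hence $N_{i_0}\le8$ for some $i_0\le C(h\log n+\sqrt{nh})$. We fix $c_0$ so small that $i_0\le\beta n$.

\smallskip
\emph{4. The case $\sigma(G)<\beta/2$.}
On $E'$ at least $\beta n$ of the points $P^*_{i_0},\dots,P^*_{i_0+n-1}$ lie in $G$. For the marked chain started in $\sigma$, this has probability at most $e^{-cn/h}$, by part~2 and the first inequality quoted in Section~\ref{sec:mc}. The Cauchy--Schwarz inequality gives $\Pr_x(E')\le(8e^{-cn/h})^{1/2}$, which proves the assertion.

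\smallskip
\emph{5. The case $\sigma(G)\ge\beta/2$.}
Now Lemma~\ref{lem:window}(ii) gives $\mu(G)\ge c$. The set $G$ lies in a slab of width $2b\sqrt\tau$ orthogonal to $e$. So (\ref{f:one}) implies $\norm{\Cov\mu}\le C\tau$, and Proposition~\ref{prop:relax} yields $\tau_H\le C\tau$. Moreover $\mu(\omega)\ge c$, hence $\sigma\le C\mu$.

On $E'$ the point $P^*_{i_0}$ is reached by time $m$. Let $\psi(p)$ be the probability that the chain $(P_k)$ started in $p$ has $X_k\in B$ for some $k\in\{0,\dots,n\}$. Then $\mu(\psi)\le(n+1)\pi(B)$, and the strong Markov property gives
\[
 \Pr\nolimits_x(E',\ X_m\in B)\le\sigma(g_{i_0}\psi)\le\sqrt{8\,\sigma(\psi)}\le C\sqrt{n\,\pi(B)}.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

The first theorem concerns a test of the run $X_0,\dots,X_n$. Except with small probability, passing it certifies two things: $\hat\tau$ does not underestimate the time scale of the chain by more than a constant factor, and $X_n$ avoids any prescribed set of very small measure.

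\begin{theorem}\label{thm:test}
There is a universal constant $C_0$ with the following property. Let $\rho$ be log-concave, let $\nu$ be any distribution on $K$, and let $n\ge2$ and $\alpha\in(0,1)$. With the statistics (\ref{eq:stat}) put
\[
 \mathcal T=\{n\ge C_0\,\hat h\log(n/\alpha)\}.
\]
Then, for every Borel set $B\subset K$,
\[
 \Pr\nolimits_\nu\big(\mathcal T\text{ and }(\tau_H>C_0\hat\tau\text{ or }X_n\in B)\big)\le\alpha+n^4\sqrt{\pi(B)}.
\]
\end{theorem}

\begin{proof}
We may assume $n\ge C_0\log(n/\alpha)$, since otherwise $\mathcal T$ is empty. In particular, $n$ is large. On $\mathcal T$, any two of the vectors defining $\hat\Gamma$ have distance at most $(2(n+1)\norm{\hat\Gamma})^{1/2}\le n$. Thus
\begin{equation}\label{eq:range}
 |V(X_0)-V(X_n)|\le n\qquad\text{and}\qquad\max_{k\le n}|X_k-X_{k-1}|\le n\hat\ell.
\end{equation}
By (\ref{f:one}), the variable $(V(X_k)-V(X_{k-1}))_+$ is, given the past, stochastically dominated by a standard exponential variable. Outside an event of probability $(2e^{-2})^n\le e^{-n}$, these variables sum to at most $4n$. Then $\sum_k|V(X_k)-V(X_{k-1})|\le9n$ on $\mathcal T$. So at least $0.41n$ steps have length at least $\hat\ell$ and change $V$ by at most $100$. Let the $\lceil n/5\rceil$th of these steps lead from $X_j$ to $X_{j+1}$. At least $n/5$ of them come later.

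Let $\ell_j=\max_{k\le j}|X_k-X_{k-1}|$. By (\ref{eq:range}) we have $\hat\ell\le\ell_j\le n\hat\ell$. So there is an integer $i\in[0,n)$ with $\ell=2^{-i}\ell_j\in(\hat\ell/2,\hat\ell]$. Rescale $\R^d$ by the factor $\sqrt d/\ell$. This maps hit-and-run to hit-and-run, preserves $\tau_H$, and makes the above steps long.

In the new coordinates, the sample covariance $\Gamma$ of $Y_0,\dots,Y_n$ satisfies $\norm\Gamma\le4\hat\tau$ and $\norm\Gamma_F\le4\hat h$. Let $\bar Y$ be the mean of these vectors, and let $p_0$ be the mean of $Y_0,\dots,Y_j$. Then
\[
 (p_0-\bar Y)(p_0-\bar Y)^T\preceq\frac{n+1}{j+1}\,\Gamma\preceq6\Gamma,
 \qquad\text{so}\qquad
 \frac1n\sum_{k=j}^n(Y_k-p_0)(Y_k-p_0)^T\preceq8\Gamma.
\]
Hence the chain $X_j,X_{j+1},\dots$ satisfies the event $E$ of Proposition~\ref{prop:test} with
\[
 m=n-j,\qquad\tau=\lceil32\hat\tau\rceil,\qquad h=\frac{33\,n}{C_0\log(n/\alpha)}.
\]
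For large $C_0$ we have $d\le\tau\le h\le c_0n/\log n$.

There are at most $n^3$ possible triples $(j,i,\tau)$. For a fixed triple, $\ell$ and $p_0$ are functions of $X_0,\dots,X_j$. So the proposition applies conditionally on these variables. For large $C_0$, the inequality $\tau_H>C_0\hat\tau$ implies $\tau_H>C\tau$. The probability in question is therefore at most
\[
 e^{-n}+Cn^3\Big((\alpha/n)^{cC_0/33}+\sqrt{n\,\pi(B)}\Big)\le\alpha+n^4\sqrt{\pi(B)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ci}
For all $f$, $\rho$, $\nu$, $n\ge2$ and $\alpha\in(0,1)$, inequality (\ref{eq:res1}) holds with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
Put $L=\log(n/\alpha)$, and apply Lemma~\ref{lem:dev} to $(1+f)/2$ with $20L$ in place of $L$. Since the error never exceeds $2$, the event
\[
 F=\big\{|S_{n,0}(f,\rho)-A(f,\rho)|>CL^2\sqrt{\tau_H/n}\big\}
\]
satisfies $\Pr_\pi(F)\le(\alpha/n)^{20}$. For $B=\{x\mid\Pr_x(F)>\alpha/3\}$ it follows that $n^4\sqrt{\pi(B)}\le\alpha/3$.

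Now use Theorem~\ref{thm:test} with $\alpha/3$. Outside $\mathcal T$, the second term of (\ref{eq:res1}) is at least $2$. On $\mathcal T$ we have $\tau_H\le C_0\hat\tau$ and $X_n\notin B$, except with probability $2\alpha/3$. The Markov property at time $n$ completes the proof.
\end{proof}

We turn to the stopping rule. That it terminates almost surely is part of Theorem~\ref{thm:cost} below.

\begin{theorem}\label{thm:rule}
There is a universal constant $C_1$ such that the algorithm defined by (\ref{eq:rule}) satisfies, for all $d\ge2$ and $\eps\in(0,1/2)$,
\[
 \sup_{f,\rho,\nu}\,e(S_\eps(f,\rho))\le\eps.
\]
The supremum is over all $|f|\le1$, all log-concave $\rho$ and all initial distributions on $K$.
\end{theorem}

\begin{proof}
Let $\mathcal S_n$ be the event that the algorithm stops in round $n$. It is empty unless $n\ge C_1\eps^{-2}$. For large $C_1$ it implies the event $\mathcal T$ for the run $X_n,\dots,X_{2n}$ with $\alpha=n^{-2}$. Consider the deterministic condition
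\begin{equation}\label{eq:suff}
 n\ge(C_1/C_0)\,\tau_H\,(\log^3n+\eps^{-2}).
\end{equation}
If it fails, then $\tau_H>C_0\hat\tau$ on $\mathcal S_n$, because $\hat h\ge\hat\tau$. Theorem~\ref{thm:test} gives $\Pr(\mathcal S_n)\le n^{-2}$.

Suppose that (\ref{eq:suff}) holds, and let $\phi(x)=\E_x|S_{n,0}(f,\rho)-A(f,\rho)|^2\in[0,4]$. Given the chain up to time $2n$, the mean square error of $S_{n,3n}$ is $H^n\phi(X_{2n})$. For large $C_1$, (\ref{eq:basic}) gives $\pi(\phi)\le\eps^2/4$. By (\ref{eq:tau}) and Chebyshev's inequality, the set $B=\{H^n\phi>\eps^2/2\}$ satisfies
\[
 \pi(B)\le C\eps^{-4}n^{-(C_1/C_0)^{1/3}}\le n^{-12}.
\]
By Theorem~\ref{thm:test}, $\Pr(\mathcal S_n,\ X_{2n}\in B)\le2n^{-2}$. Altogether,
\[
 e(S_\eps(f,\rho))^2\le\frac{\eps^2}2+4\sum_{n\ge C_1\eps^{-2}}\frac2{n^2}\le\eps^2.\qedhere
\]
\end{proof}

To describe the cost, let $\ell_*$ be the lower quartile of the stationary step length, that is, the largest number with $\Pr_\pi(|X_1-X_0|\ge\ell_*)\ge3/4$. Define
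\[
 \tau_*=\frac{d\lambda}{\ell_*^2},\qquad d_*=\frac{\tr\Sigma}\lambda\in[1,d].
\]
Conditioning does not increase the mean variance, so $\E_\pi|X_1-X_0|^2\le2\lambda$. Hence $\tau_*\ge3d/8$.

\begin{theorem}\label{thm:cost}
We have $\tau_H\le C\tau_*$. Let $n\ge2$ be a power of two with
\begin{equation}\label{eq:cost}
 n\ge C\tau_*\big(\eps^{-2}+d_*^{1/2}\eps^{-1}\log^3n+d_*^{2/3}\log^5n\big).
\end{equation}
Then $S_\eps$ uses at most $4n$ steps with probability at least $1-1/n-\norm{\nu H^n-\pi}_{\rm tv}$. In particular, it terminates almost surely.
\end{theorem}

\begin{proof}
Rescale so that $\ell_*=\sqrt d$, and thus $\lambda=\tau_*$. By (\ref{f:var}),
\[
 \norm{\Cov\mu}\le\tau_*+d+1\le C\tau_*,\qquad\tr\Cov\mu\le Cd_*\tau_*.
\]
By (\ref{f:one}) and reversibility, a stationary step is long with probability at least $3/4-2e^{-100}$. So the hypothesis of Lemma~\ref{lem:long} holds on a set of $\pi$-measure at least $1/2$. Hence $\mu(w\ge\eta)\ge\eta/2$, and Proposition~\ref{prop:relax} gives $\tau_H\le C\tau_*$.

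For the second assertion it suffices to show that a stationary run of $n$ steps satisfies (\ref{eq:rule}) with probability at least $1-1/n$. Each exceptional event below has probability at most $Cn^{-2}$.

Apply Lemma~\ref{lem:dev} to the function $x\mapsto\Pr_x(|X_1-x|\ge\ell_*)$, and then use Azuma's inequality. This shows that at least half of the steps have length at least $\ell_*$, so $\hat\ell\ge\sqrt d$. Consequently, both norms of $\hat\Gamma$ are at most those of
\[
 \hat M=\frac1{n+1}\sum_{k=0}^n(Y_k-\E Y_k)(Y_k-\E Y_k)^T.
\]
By Markov's inequality and (\ref{f:dil}) for $\mu$, and by the tail of $\xi_k$, we have $|Y_k-\E Y_k|^2\le s$ for all $k\le n$, where $s=Cd_*\tau_*\log^2n$. Apply Lemma~\ref{lem:dev} to the summands of $\hat M$, divided by $s$ and replaced by zero where their norm exceeds one. Since $\Cov Y_k\preceq\Cov\mu$, we obtain
\[
 \norm{\hat M}\le C\tau_*\Big(1+\frac{d_*\tau_*\log^6n}n\Big),\qquad
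 \norm{\hat M}_F^2\le\norm{\hat M}\tr\hat M\le s\norm{\hat M}.
\]
With $N=n/\tau_*$ this gives
\[
 \frac{\hat h\log^3n+\hat\tau\eps^{-2}}n\le C\Big(\frac{d_*^{1/2}\log^4n}N+\frac{d_*\log^7n}{N^{3/2}}+\frac{\eps^{-2}}N+\frac{d_*\eps^{-2}\log^6n}{N^2}\Big).
\]
By (\ref{eq:cost}), the right-hand side is at most $1/C_1$.

Finally, $\nu H$ has a density with respect to $\pi$ by (\ref{eq:kernel}). Truncating this density and using (\ref{eq:basic}) shows that $\norm{\nu H^n-\pi}_{\rm tv}\to0$.
\end{proof}

Thus the starting point enters the cost only through the time which the chain actually needs to converge from it.

\begin{corollary}
Let $\rho\in\mathcal V_{r,R,\kappa}$ with $dR/r\ge3$, and let $\nu\le\kappa\pi$. Then $\tau_*\le64\,d^2\lambda/r^2$, and with probability at least $0.9$ the cost of $S_\eps$ is bounded by (\ref{eq:res2}).
\end{corollary}

\begin{proof}
Let $K_t=\{V\le t\}$ and $t_1=\inf\{t\mid\pi(K_t)\ge1/8\}$. For $t>t_1$ the set $K_t$ contains a ball of radius $r$, so its surface area is at most $d\vol_d(K_t)/r$. By Cauchy's formula, its projection along a uniformly distributed direction has mean volume at most $\sqrt d\,\vol_d(K_t)/(2r)$.

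Consider a stationary step. Given the line and the last coordinate $t$ of $P_1$, the point $X_1$ is uniformly distributed on the chord of $K_t$ and is independent of $X_0$. The integral over $K_t$ of the reciprocal chord length is the volume of the projection. Since $\mu(t\le t_1)\le1/8$,
\[
 \Pr\nolimits_\pi(|X_1-X_0|<\ell)\le\frac18+2\ell\int_{t_1}^\infty\frac{\sqrt d\,\vol_d(K_t)}{2r}\,e^{-t}\,dt\le\frac18+\frac{\ell\sqrt d}r.
\]
Hence $\ell_*\ge r/(8\sqrt d)$. This proves the bound for $\tau_*$ and gives $d_*\tau_*\le256(dR/r)^2$.

By (\ref{eq:basic}), $\norm{\nu H^n-\pi}_{\rm tv}\le1/20$ for $n\ge C\tau_*(1+\log^3\kappa)$. The right-hand side of (\ref{eq:cost}) is at most $C\tau_*(\eps^{-2}+d_*\log^6n)$. So the assertion follows from Theorem~\ref{thm:cost}.
\end{proof}

Log-concavity cannot be replaced by convexity of the level sets. Let $f=\rho=\ind_{B_d}$ and $\rho_s=\ind_{B_d}+s^{-3/2}\ind_{sB_d\setminus B_d}$. On every line, $\rho_s$ has mass at most $2s^{-1/2}$ outside $B_d$. Hence, as $s\to\infty$, any fixed number of steps from the origin for $\rho_s$ converges in total variation to the same number of steps for $\rho$. But $A(f,\rho)=1$ and $A(f,\rho_s)\to0$. So no terminating rule based on the output guarantees an error below $1/2$ for all these densities.

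\medskip
\emph{Example of a Gaussian density.}
Let $\rho(x)=\exp(-\frac12x^T\Sigma^{-1}x)$. A stationary step in the unit direction $u$ is centered normal with variance $2/(u^T\Sigma^{-1}u)$. Markov's inequality gives $\ell_*^2\ge cd/\tr\Sigma^{-1}$, and so $\tau_*\le C\lambda\tr\Sigma^{-1}$. For $\Sigma=I$ the leading term of (\ref{eq:cost}) is therefore $Cd\,\eps^{-2}$.

This order cannot be improved for averages along the chain. The function $x_1$ is an eigenfunction of $H$ with eigenvalue $1-1/d$, and $H\succeq0$. So $f(x)=\operatorname{sign}x_1$ satisfies $\langle f,H^kf\rangle\ge\frac12(1-1/d)^k$. Even from a stationary start we get $e(S_{n,0}(f,\rho))^2\ge c\min\{1,d/n\}$. For small $\eps$ the stopping rule thus loses only a constant factor against a user who knows the density and chooses the best run length.

\end{document}
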